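# Limits of the Certified Robustness of Nearest Neighbors under Every Label-Independent Distance Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Data poisoning attacks tamper with a training dataset in order to change a classifier's predictions. Jia, Liu, Cao, and Gong certified $k$ nearest neighbors (kNN) and radius nearest neighbors (rNN) against such attacks, and proposed to improve the guarantees with new distance metrics and new groupings of testing examples. We study how far these improvements can go in binary classification when the metric is chosen without the training labels. For a Gaussian random linear task with a random offset, we bound the expected certified accuracy on arbitrary inputs for every algorithm that is monotone in the labels. The bound is asymptotically exact for individual certification when the input coordinates are i.i.d. and finitely supported. On the Boolean cube it is also asymptotically exact for joint certification, and rNN with the $\ell_1$ metric attains it. There, beating a predictor that knows only the class balance on an individually attacked example requires the poisoned fraction to be exponentially small in the dimension. For worst-case task families of VC dimension $v$, the best metric tolerates only a fraction that is doubly exponentially small in $v$.

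## 1 Introduction

In a data poisoning attack, an attacker edits some training examples so that the learnt classifier errs. In a backdoor attack, the errors are meant to occur on inputs that carry a trigger. A certified defense proves a lower bound on the accuracy that survives every attack of a given size.

Jia et al. (2022) observed that kNN and rNN are certified defenses, because one poisoned example has a bounded effect on their vote. They also certified groups of testing examples jointly for rNN. In their experiments, nearest neighbors beat earlier defenses, and self-supervised features brought large further gains. They listed new distance metrics and new grouping methods as future work.

However, existing theory does not say how much these directions can yield. The classical lower bounds for nearest neighbors fix the metric, or they use tasks that are hard for every learner. The known limits of poisoning defenses apply to all learners and are mild. For example, halfspaces in $\mathbb{R}^d$ can be learnt with error $O(de/n)$ when $e$ of $n$ examples are replaced (Hanneke et al., 2022). This leaves open whether a good metric, learnt from unlimited unlabeled data, brings nearest neighbors close to that rate.

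We show that it does not. A majority vote is *monotone*: changing a training label from $-1$ to $+1$ never lowers a prediction. We prove that a monotone algorithm cannot extrapolate. On a random linear task, its error at a testing input is at least $\theta/\pi$, where $\theta$ is the angle between that input and the cone of the unpoisoned training inputs, after a constant coordinate is appended to each. The algorithm's own metric does not enter the bound.

The bound leads to exact answers. Consider uniform inputs on the $d$-dimensional cube, $t$ testing examples, and $e=o(n)$. As $d,n\to\infty$, the best monotone certified accuracy is an explicit function of
$$\frac1d\ln\frac{n}{1+e/t}.$$
When $t$ is subexponential, the algorithm, metric, and individual certificate of Jia et al. attain it. For exponentially large $t$, every grouping can fall short, and we give a different certificate that attains it.

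Our contributions are as follows:

- We bound the certified accuracy of every monotone algorithm on random linear tasks, for arbitrary inputs (Theorem 1).
- We show that the bound is asymptotically exact for individual certification under finitely supported i.i.d. coordinates (Theorem 2), and for joint certification on the cube (Theorems 3 and 4).
- For worst-case task families of VC dimension $v$, we show that the individually certified error under the best label-independent metric decays as $((e+1)/n)^{\Theta(2^{-v})}$ (Theorem 5).

## 2 Problem Setup

**Learning setting:** There are training inputs $x_1,\dots,x_n$ and testing inputs $z_1,\dots,z_t$. A *task* $f$, drawn independently of the inputs, gives each of them a label in $\{-1,+1\}$. We write $D$ for the labeled training dataset and $\mathcal M(D,z)$ for the prediction of algorithm $\mathcal M$ at $z$.

**Certified accuracy:** A poisoned dataset $D^*$ has *poisoning size* at most $e$ if it arises from $D$ by removing at most $e$ examples and adding at most $e$ arbitrary examples. We assume $0\le e<n$. As in Jia et al. (2022),
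$$CA(e)=\min_{D^*}\frac1t\sum_{i=1}^t\mathbb I\big(\mathcal M(D^*,z_i)=f(z_i)\big),$$
where the minimum is over such datasets. An upper bound on $CA(e)$ limits every possible certificate. Individual certification corresponds to $t=1$.

**Monotone algorithms:** We call $\mathcal M$ *monotone* if, for fixed inputs and fixed internal randomness, each prediction is a nondecreasing function of the training labels. It may depend arbitrarily on the training inputs, the testing inputs, and any data independent of the task.

A metric, together with the value of $k$ or $r$, is *label-independent* if it depends only on this information. Any feature extractor trained on unlabeled inputs is allowed. With a label-independent metric, rNN is clearly monotone.

The same holds for kNN, even if distance ties are broken by a hash that reads the label. To see this for $k<n$, fix one example and rank the others. The vote total is the sum of the first $k-1$ other labels and one more term, which is either the example's own label or the $k$th other label. That term cannot decrease when the example's label goes from $-1$ to $+1$.

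Votes with nonnegative label-independent weights are also monotone, as are majority votes of monotone algorithms. Metrics or parameters tuned on the task's labels are outside our results.

**Random linear tasks:** Except in Section 3.4, the inputs lie in $\mathbb{R}^d$ and
$$f(x)=\operatorname{sign}(\langle w,x\rangle-b),\qquad w\sim N(0,I_d),\quad b\sim N(0,\sigma^2),$$
where $w$ and $b$ are independent, $\sigma>0$, and $\operatorname{sign}(0)=1$. Let $\hat x=(x,\sigma)$ and $g=(w,-b/\sigma)$. Then $g\sim N(0,I_{d+1})$ and $f(x)=\operatorname{sign}\langle g,\hat x\rangle$. We write $\Phi$ for the standard normal distribution function and $Q=\{\pm1/\sqrt d\}^d$ for the cube.

## 3 Optimal Certified Accuracy of Nearest Neighbors

We first derive an upper bound for all monotone algorithms. We then match it for individual and joint certification, and finally turn to tasks that are not linear.

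### 3.1 An Upper Bound for Every Metric

Suppose a testing input lies outside the cone of the unpoisoned training inputs. We can then move the task so that the score of the testing input rises while no unpoisoned training score does. A monotone prediction cannot follow the true label along this motion.

**Theorem 1 (Extrapolation Bound).** *Fix any inputs in $\mathbb{R}^d$ and any set $J$ of at most $e$ training indices. Let $C$ be the convex cone generated by $\{\hat x_j:j\notin J\}$. Define $\theta_i\in[0,\pi/2]$ by $\sin\theta_i=\operatorname{dist}(\hat z_i,C)/\|\hat z_i\|$, in the Euclidean norm. On a random linear task, every monotone algorithm satisfies*
$$\mathbb E\,CA(e)\le1-\frac1{\pi t}\sum_{i=1}^t\theta_i .$$

*Proof.* The attacker sets every label in $J$ to $-1$. Fix the algorithm's randomness and a testing input $z$ with angle $\theta>0$. It suffices to show that the resulting prediction $h(g)$ is wrong with probability at least $\theta/\pi$.

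Let $p$ be the projection of $\hat z$ onto $C$, and let $u=(\hat z-p)/\|\hat z-p\|$. Since $C$ is a closed convex cone, $\langle u,p\rangle=0$ and $\langle u,\hat x_j\rangle\le0$ for all $j\notin J$.

Write $g=g_0+\lambda u$ with $g_0\perp u$, and condition on $g_0$. Then $\lambda\sim N(0,1)$. Every label in the poisoned dataset is nonincreasing in $\lambda$, so $h$ is nonincreasing in $\lambda$. The true label is
$$f(z)=\operatorname{sign}\big(\langle g_0,p\rangle+\lambda\|\hat z-p\|\big),$$
which changes from $-1$ to $+1$ at $\lambda_0=-\langle g_0,p\rangle/\|\hat z-p\|$.

If $h=-1$ at some $\lambda<\lambda_0$, then $h$ is wrong for all $\lambda>\lambda_0$. Otherwise $h$ is wrong for all $\lambda<\lambda_0$. The conditional error is therefore at least $\Phi(-|\lambda_0|)$.

Finally, $\lambda_0$ has the law of $G\cot\theta$, where $G\sim N(0,1)$ is independent of $\lambda$. Hence
$$\mathbb E\,\Phi(-|\lambda_0|)=\Pr(\lambda>|G|\cot\theta)=\theta/\pi,$$
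because the last event is a planar sector of angle $2\theta$. ∎

The attack only changes labels, and it needs no knowledge of the algorithm or the task. The proof also covers backdoor attacks with a task-independent trigger, since the prediction on a triggered copy of $z$ is again monotone in the labels.

**Evaluating the angle:** For $\rho\in[0,1]$, define
$$A_\sigma(\rho)=1-\frac{\arctan(1/\sigma)-\arctan(\rho/\sigma)}{\pi}.$$
On unit vectors, $A_\sigma(0)$ is the accuracy of the *baseline* that ignores the input and predicts $\operatorname{sign}(-b)$.

**Corollary 1.** *Suppose all inputs are unit vectors, and let $e_0=\lfloor e/t\rfloor$. Let $\rho_i$ be the $(e_0+1)$th largest of the numbers $\langle z_i,x_j\rangle$, or $0$ if that number is negative. On a random linear task, every monotone algorithm satisfies*
$$\mathbb E\,CA(e)\le\frac1t\sum_{i=1}^tA_\sigma(\rho_i).\tag{1}$$
*If the inputs are i.i.d. uniform on $Q$, then*
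$$\mathbb E\,CA(e)\le A_\sigma(0)+\frac1{\pi\sigma}\sqrt{\frac2d\ln\frac{2n}{e_0+1}}.\tag{2}$$

*Proof.* Let $J$ contain, for each $z_i$, the $e_0$ training inputs with the largest inner products with $z_i$. Then $|J|\le e$. The unit vector $u=(\sigma z_i,-\rho_i)/\sqrt{\sigma^2+\rho_i^2}$ has nonpositive inner product with all of $C$. Thus
$$\sin\theta_i\ge\frac{\langle u,\hat z_i\rangle}{\|\hat z_i\|}=\frac{\sigma(1-\rho_i)}{\sqrt{(\sigma^2+\rho_i^2)(1+\sigma^2)}}=\sin\Big(\arctan\frac1\sigma-\arctan\frac{\rho_i}\sigma\Big),$$
which gives (1). On the cube, every $\lambda>0$ satisfies
$$\mathbb E\exp(\lambda\rho_i)\le1+\frac{1}{e_0+1}\sum_j\mathbb E\exp(\lambda\langle z_i,x_j\rangle)\le\frac{2n}{e_0+1}\exp\Big(\frac{\lambda^2}{2d}\Big).$$
Jensen's inequality and the best $\lambda$ bound $\mathbb E\rho_i$ by the square root in (2). Now use $A_\sigma(\rho)\le A_\sigma(0)+\rho/(\pi\sigma)$. ∎

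For example, let $t=1$ and $e/n\ge\exp(-o(d))$, and let $\sigma\to0$ slowly enough. Then (2) gives certified accuracy at most $1/2+o(1)$, however large $n$ is.

### 3.2 Individual Certification

In high dimensions, a vote among many well-spread examples returns the label of their mean. The learner should therefore choose a neighborhood of more than $e$ examples whose mean makes a small angle with the testing input. We show that the best such angle matches Theorem 1.

Let $\mu$ be a distribution on a finite set $S\subset\mathbb{R}$, with full support and $|S|\ge2$. A *channel* $W$ assigns a distribution $W_a$ on $S$ to each $a\in S$. Let $m_W(a)$ be the mean of $W_a$, and let $K(W)=\sum_a\mu(a)\,\mathrm{KL}(W_a\|\mu)$. With $\xi\sim\mu$, define $\theta(\alpha)$ by
$$\cos\theta(\alpha)=\max_{W:\,K(W)\le\alpha}\frac{\mathbb E[\xi\,m_W(\xi)]+\sigma^2}{\sqrt{(\mathbb E\xi^2+\sigma^2)(\mathbb E\,m_W(\xi)^2+\sigma^2)}}.$$
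The channel $W_a=\mu$ shows that $\theta(\alpha)<\pi/2$.

**Theorem 2 (Individual Certification).** *Fix $\mu$ and $\sigma$, and let $t=1$. Let all input coordinates be i.i.d. copies of $\xi/\sqrt d$. Suppose $d\to\infty$ and $\frac1d\ln\frac n{e+1}\to\alpha\in(0,\infty)$. On a random linear task,*
$$\sup_{\mathcal M\text{ monotone}}\mathbb E\,CA(e)\to1-\frac{\theta(\alpha)}\pi .$$
*Majority votes over neighborhoods that depend only on the testing input come arbitrarily close to this limit.*

*Proof.* See Appendix B. ∎

### 3.3 Joint Certification

In Corollary 1, the attacker splits its budget among the $t$ testing examples. On the cube, we show that it cannot do substantially better against rNN with the $\ell_1$ metric.

**Bounding the overlap of neighborhoods:** The attacker may insert any real vector, so we must bound how many testing examples one such vector can reach. Under $\ell_2$ with radius at least $1$, the origin reaches all of them. Under $\ell_1$, no vector reaches more than twice as many as the best vertex.

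**Theorem 3.** *Let the testing inputs lie in $Q$. Let rNN use the $\ell_1$ metric with radius $2R/\sqrt d$, for an integer $0\le R\le d$. Let $V_i$ be the number of correct votes minus the number of incorrect votes at $z_i$. Let $\Delta$ be the largest number of testing inputs within Hamming distance $R$ of one vertex of $Q$. Then, for every $\gamma>0$,*
$$CA(e)\ge\frac{|\{i:V_i>\gamma\}|}{t}-\frac{4e\Delta}{\gamma t}.\tag{3}$$

*Proof.* Rescale $Q$ to $\{0,1\}^d$, so that the radius becomes $R$. We claim that every $x\in\mathbb{R}^d$ lies in at most $2\Delta$ of the testing neighborhoods. Clipping $x$ to $[0,1]^d$ does not increase its distance to any vertex, so assume $x\in[0,1]^d$.

Round the coordinates independently to get a random vertex $U$ with mean $x$. The Hamming distance from $U$ to $z_i$ is a sum of independent Bernoulli variables with mean $\|x-z_i\|_1$. If such a sum has an integer mean, that mean is a median (Jogdeo and Samuels, 1968). When $\|x-z_i\|_1\le R$, we can raise the success probabilities until the mean equals $R$. Hence $U$ is within distance $R$ of $z_i$ with probability at least $1/2$. Summing over these $i$ proves the claim.

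The attacker removes at most $e$ examples and adds at most $e$. The absolute changes of the $V_i$ therefore sum to at most $4e\Delta$. An example with $V_i>\gamma$ stays correct unless its gap changes by more than $\gamma$. ∎

One can compute $\Delta$ by enumerating $Q$, which takes time polynomial in $t$ when $t=\exp(\Omega(d))$.

**The exact limit:** Define the increasing function $I:[0,1)\to[0,\ln2)$ by
$$I(\rho)=\tfrac{1+\rho}2\ln(1+\rho)+\tfrac{1-\rho}2\ln(1-\rho).$$

**Theorem 4 (Joint Certification).** *Fix $\sigma$. Consider a random linear task with i.i.d. uniform inputs on $Q$. Let $d,n\to\infty$ with $e=o(n)$, and let $t\ge1$ vary arbitrarily.*

*(a) If $\frac1d\ln\frac{n}{1+e/t}\to I(\rho)$ for some $\rho\in[0,1)$, then*
$$\sup_{\mathcal M\text{ monotone}}\mathbb E\,CA(e)\to A_\sigma(\rho).$$
*The limit is attained by rNN with the $\ell_1$ metric, a radius depending only on $(d,n,e,t)$, and the certificate (3).*

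*(b) Suppose $e\ge1$ and $\frac1d\ln\frac n{1+e}\to I(\rho')$ for some $\rho'\in[0,1)$. For rNN with the $\ell_1$ metric and a suitable radius, the expected individual bound of Jia et al. tends to $A_\sigma(\rho')$. Their expected joint bound is at most $A_\sigma(\rho')+o(1)$, for every label-independent metric and every grouping.*

*Proof.* See Appendix C. ∎

If $t=\exp(o(d))$, then $\rho=\rho'$. In that regime no label-independent metric, grouping, certificate, or monotone voting rule improves on the original method in the limit. The upper bound also shows that certified accuracy tending to $1$ requires $n/(1+e/t)\ge2^{(1-o(1))d}$, which is essentially the size of the whole cube.

### 3.4 General Task Families

We now let $f$ be drawn from a known distribution $\nu$ on a family of VC dimension at most $v$. The inputs are i.i.d. on a finite set.

A *weighted vote* assigns nonnegative label-independent weights to the training examples, which may depend on the testing input. It predicts the label of larger total weight, with ties going to a fixed label. This covers rNN and kNN under every label-independent metric, when distance ties are broken without the labels.

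**Theorem 5.** *Let $t=1$, $v\ge1$, and $\eta=(e+1)/n$.*

*(a) For every input distribution and every $\nu$, rNN with the pseudometric $\Pr_{f\sim\nu}(f(x)\ne f(x'))$ and a suitable radius satisfies*
$$1-\mathbb E\,CA(e)\le C_v\,\eta^{2^{-v-1}},$$
*where $C_v$ depends only on $v$.*

*(b) For every $v,n,e$, there are an input distribution and a $\nu$ for which every weighted vote satisfies*
$$1-\mathbb E\,CA(e)\ge\tfrac1{68}(\eta/2)^{2^{3-v}}.$$

*Proof.* See Appendix D. ∎

Thus a suitable metric always tolerates a constant poisoned fraction at any fixed error. In the worst case, however, error below $1/136$ requires $\eta<2\cdot2^{-2^{v-3}}$.

## 4 Evaluation

We evaluate the formulas of Theorem 4. We ran no experiments, and our results make no claim about MNIST or CIFAR10.

| $\rho$ | $n/(1+e/t)$, to exponential order | Optimum, $\sigma=1$ | Optimum, $\sigma=1/4$ |
|---|---|---|---|
| 0 | $2^{o(d)}$ | 0.750 | 0.578 |
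| 0.5 | $2^{0.189d}$ | 0.898 | 0.930 |
| 0.75 | $2^{0.456d}$ | 0.955 | 0.976 |
| 0.9 | $2^{0.714d}$ | 0.983 | 0.992 |

**Comparing with grouping:** Take $\sigma=1$, $n=\lfloor\exp(I(0.9)d)\rfloor$, and $e=t=\lfloor n/d^2\rfloor$. Then $\rho'=0$ and $\rho=0.9$. In the limit, every grouping certifies at most the baseline $0.750$. Certificate (3) gives $0.983$, and no monotone algorithm has a larger true certified accuracy.

**Comparing with unrestricted learners:** Hanneke et al. (2022) achieve error $O(ve/n)$ in the realizable setting when the attacker replaces $e\ge1$ examples in place. Our impossibility results use only label changes, so they hold in that model too. At a small constant error, unrestricted learners therefore tolerate a fraction $\Omega(1/v)$. Monotone algorithms tolerate only $\exp(-\Omega(v))$ on halfspaces, and weighted votes tolerate only $\exp(-\Omega(2^v))$ in the worst case.

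## 5 Related Work

**Certified defenses and their limits:** Partition ensembles (Levine and Feizi, 2021) underlie the learnability results of Gao et al. (2021) and the optimal rates of Hanneke et al. (2022). Gao et al. also identified the threshold $n/\sqrt d$ for homogeneous halfspaces on the sphere. Wang et al. (2022) conjectured that the tolerable poisoned fraction is inversely proportional to the clean sample complexity. The dependence on $n/(e+1)$ in Theorem 2 is an analogue for monotone algorithms, at the level of exponents. Chen et al. (2022) studied joint certificates for bagging. We know of no earlier limit on certified accuracy that is specific to nearest neighbors and holds for all label-independent metrics.

**Nearest neighbors and high dimensions:** Vartanian et al. (2023) expressed insertion attacks on kNN through intersections of balls. Bounding how many neighborhoods contain one point goes back to Stone (1977). The pseudometric in Theorem 5(a) is the canonical distortion measure of Baxter (1997).

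Dyer et al. (1992) analyzed convex hulls of random cube vertices using the entropy function that appears here as $I$. Balestriero et al. (2021) emphasized that high-dimensional testing inputs lie outside the hull of the training inputs. Theorem 1 turns that geometric fact into an error bound. Ben-David et al. (2002) proved limits on every fixed embedding followed by a linear classifier. Such limits cannot apply to the tasks of Theorems 1–4, which are already linear.

## 6 Conclusion and Future Work

We bounded the certified accuracy of all monotone algorithms on random linear tasks and matched the bound in two high-dimensional settings. On the cube, rNN with the $\ell_1$ metric is asymptotically optimal among them, yet exponentially less robust than unrestricted learners against individual attacks. Open problems include 1) the exact joint limit beyond the cube, 2) whether Theorem 5(b) extends to all monotone algorithms, and 3) the limits of metrics learnt from the poisoned labels.

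## A A Lemma on High-Dimensional Votes

The next lemma uses the second-moment argument of Diaconis and Freedman (1984).

**Lemma 1.** *Fix $\sigma$ and let the training inputs be i.i.d. For each $d$, fix a testing input $z$ and a set $N$ of probability $p$, with $np\to\infty$. Let $X,X'$ be independent inputs conditioned on $N$, with mean $m$. Suppose that*
$$\|X-m\|^2\to\tau^2>0\quad\text{and}\quad\langle X-m,X'-m\rangle\to0$$
*in probability, and that the angle between $\hat z$ and $\hat m$ tends to $\theta$. Then $V=f(z)\sum_{j:x_j\in N}f(x_j)$ satisfies*
$$\lim_{\delta\downarrow0}\ \liminf_{d\to\infty}\ \Pr(V>\delta np)\ge1-\theta/\pi .$$

*Proof.* Let $F_w(a)=\Pr_X(\langle w,X-m\rangle<a)$. Given $X,X'$, the pair $(\langle w,X-m\rangle,\langle w,X'-m\rangle)$ is centered Gaussian, and its covariance tends to $\tau^2I_2$ in probability. Hence $\mathbb EF_w(a)\to\Phi(a/\tau)$ and $\mathbb EF_w(a)^2\to\Phi(a/\tau)^2$. So $F_w(a)\to\Phi(a/\tau)$ in probability. The convergence is uniform in $a$, because $F_w$ is a distribution function and the limit is continuous.

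Let $Y=\langle w,m\rangle-b=\langle g,\hat m\rangle$. Given the task, $\frac1{np}\sum_{j:x_j\in N}f(x_j)$ has mean $1-2F_w(-Y)$ and variance at most $1/(np)$. Therefore
$$\frac V{np}-f(z)\big(2\Phi(Y/\tau)-1\big)\to0\quad\text{in probability}.$$
By rotational invariance, $\Pr(\operatorname{sign}Y=f(z))\to1-\theta/\pi$. The density of $b$ gives $\Pr(|Y|\le a)\le a/\sigma$ for every $a>0$. These facts prove the claim. ∎

We also use the following standard identity. If $a,a'\in\mathbb{R}^s$ each sum to zero, $s\ge2$, and $\kappa$ is a uniform permutation, then
$$\mathbb E\Big(\sum_la_la'_{\kappa(l)}\Big)^2=\frac{\|a\|^2\|a'\|^2}{s-1}.\tag{4}$$

## B Proof of Theorem 2

Write $z=\zeta/\sqrt d$, where $\zeta$ is a prefix of one infinite i.i.d. sequence. Condition on a sequence whose empirical distributions $\mu_d$ tend to $\mu$. Almost every sequence has this property, so Fatou's lemma removes the conditioning at the end.

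The *type* of an input $x$ is the channel $W$ for which $W_a$ is the empirical distribution of $\sqrt d\,x_l$ over the block $\{l:\zeta_l=a\}$. There are polynomially many types. A given type $W$ has probability $\exp(-d(K(W)+o(1)))$, uniformly in $W$ (Cover and Thomas, 2006, Chapter 11, applied to each block).

**Upper bound:** Fix $\delta>0$. By compactness, $\theta(\alpha+\delta)\to\theta(\alpha)$ as $\delta\downarrow0$, so we may assume $\theta(\alpha+\delta)>0$.

The set $\{(m_W,\sigma):K(W)\le\alpha+\delta\}$ is compact and convex in $L^2(\mu)\oplus\mathbb{R}$, and it avoids the origin. It therefore generates a closed convex cone. Projecting $(\mathrm{id},\sigma)$ onto this cone gives a unit vector $(\varphi,\beta)$ such that
$$\mathbb E[\varphi(\xi)m_W(\xi)]+\beta\sigma\le0\quad\text{whenever }K(W)\le\alpha+\delta,$$
$$\mathbb E[\varphi(\xi)\xi]+\beta\sigma=\sqrt{\mathbb E\xi^2+\sigma^2}\,\sin\theta(\alpha+\delta).$$

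Let $J$ index the training inputs whose types have $K(W)>\alpha+\delta$. By Markov's inequality,
$$\Pr(|J|>e)\le\frac n{e+1}\exp(-d(\alpha+\delta-o(1)))\to0 .$$
Set $u=(\varphi(\zeta_1)/\sqrt d,\dots,\varphi(\zeta_d)/\sqrt d,\ \beta-\delta)$. For $j\notin J$ with type $W$,
$$\langle u,\hat x_j\rangle=\sum_a\mu_d(a)\varphi(a)m_W(a)+(\beta-\delta)\sigma\le-\delta\sigma+o(1),$$
uniformly in $W$. For large $d$, the vector $u$ thus has nonpositive inner product with the cone $C$ of Theorem 1. Since $\|u\|\le1+\delta+o(1)$, the angle in that theorem satisfies
$$\sin\theta_1\ge\frac{\sin\theta(\alpha+\delta)-\delta}{1+\delta}-o(1).$$
Apply Theorem 1 on the event $|J|\le e$, and let $\delta\downarrow0$.

**Attainment:** Mix an optimal channel with the channel $W_a=\mu$, giving the latter a small positive weight. The resulting channel $W$ has full support, and $K(W)<\alpha$ by convexity. Its angle $\theta$ is arbitrarily close to $\theta(\alpha)$.

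Choose types $W^{(d)}\to W$, and let $N$ be the set of inputs of type $W^{(d)}$. Predict by majority over the training examples in $N$. The probability $p$ of $N$ satisfies $np/(e+1)\to\infty$.

Conditioned on $N$, the blocks of $X$ are independent uniform arrangements of fixed multisets. Hence $m_l=m_{W^{(d)}}(\zeta_l)/\sqrt d$, and the angle between $\hat z$ and $\hat m$ tends to $\theta$. Moreover,
$$\|X-m\|^2\to\sum_a\mu(a)\operatorname{Var}(W_a)>0.$$
Applying (4) to each block gives $\mathbb E\langle X-m,X'-m\rangle^2=O(1/d)$.

Lemma 1 now gives $\liminf\Pr(V>2e)\ge1-\theta/\pi$. Poisoning changes $V$ by at most $2e$, which completes the proof. ∎

## C Proof of Theorem 4

We use the binomial tail estimates. For uniform $x\in Q$, fixed $z\in Q$, and fixed $a\in[0,1)$,
$$\exp(-d(I(a)+o(1)))\le\Pr(\langle x,z\rangle\ge a)\le\exp(-dI(a)).\tag{5}$$

**Upper bound in (a):** We have $e_0+1\ge(1+e/t)/2$. For $0<\delta<1-\rho$, Markov's inequality gives
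$$\Pr(\rho_i\ge\rho+\delta)\le\frac{n}{e_0+1}\exp(-dI(\rho+\delta))\to0 .$$
By (1) and continuity, $\mathbb E\,CA(e)\le A_\sigma(\rho)+o(1)$, uniformly over monotone algorithms. This step does not use $e=o(n)$.

**Choosing the radius:** Let $q=\min\{1,\ d^2(1+e/t)/n\}$. Let $R$ be the least integer for which a Hamming ball of radius $R$ has probability $p\ge q$.

Since $\frac1d\ln q\to-I(\rho)>-\ln2$, we have $R\ge1$ for large $d$. Increasing the radius by one multiplies the volume by at most $d+1$, so $p\le(d+1)q$. Consequently
$$p=\exp(-d(I(\rho)+o(1))),\qquad np\ge\min\{n,d^2\}\to\infty .$$

**The votes:** Let $N$ be the ball around $z$, and let $X,X'$ be independent and uniform in $N$. Put $c=\langle X,z\rangle$ and $c'=\langle X',z\rangle$. Then $c\to\rho$ in probability, because for each small $\delta>0$:

- By (5), $\Pr(c\ge\rho+\delta)\le\exp(-dI(\rho+\delta))/p\to0$.
- If $\rho>0$, then eventually $c\ge1-2R/d>\rho-\delta$. Otherwise (5) would give $p\ge\exp(-d(I(\rho-\delta)+o(1)))$ along a subsequence.
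- If $\rho=0$, then $\Pr(c\le-\delta)\le\exp(-dI(\delta))/p\to0$.

By symmetry, $m=(\mathbb Ec)z$. Given $c$ and $c'$, the points $X,X'$ are uniform on Hamming spheres around $z$. So (4) gives $\mathbb E(\langle X,X'\rangle-cc')^2\le1/(d-1)$. It follows that $\|X-m\|^2\to1-\rho^2$ and $\langle X-m,X'-m\rangle\to0$ in probability. The angle between $\hat z$ and $\hat m$ tends to $\arctan(1/\sigma)-\arctan(\rho/\sigma)$. By Lemma 1,
$$\lim_{\delta\downarrow0}\ \liminf_{d\to\infty}\ \Pr(V_i>\delta np)\ge A_\sigma(\rho).\tag{6}$$

**The overlap:** The number of testing inputs within distance $R$ of a fixed vertex is binomial with parameters $(t,p)$. Hence $\mathbb E\,2^\Delta\le2^d(1+p)^t$, and Jensen's inequality gives $\mathbb E\Delta\le d+2tp$.

Use (3) with $\gamma=\delta np$. If $q<1$, then $np\ge d^2e/t$, so the subtracted term has expectation at most
$$\frac{4e(d+2tp)}{\delta npt}\le\frac4\delta\Big(\frac1d+\frac{2e}n\Big)\to0 .$$
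If $q=1$, then $p=1$ and $\Delta\le t$, so that term is at most $4e/(\delta n)\to0$. Together with (6), this proves (a).

**Part (b):** Choose the radius as above with $t=1$. Then $e=o(np)$. The individual bound of Jia et al. counts every example with $V_i>2e$. By (6), its expectation is at least $A_\sigma(\rho')-o(1)$. The upper bound in (a), with $t=1$, gives the reverse inequality.

Their joint bound (Jia et al., 2022, Theorem 3) sorts each group by vote gap, assigning zero to misclassified examples, and counts a prefix. The last counted example contributes a positive term to their constraint, so it is correct and has gap at least $e$. By the sorting, the same holds for every counted example.

Each counted example is therefore individually robust at poisoning size $e'=\lceil e/2\rceil-1$, whatever the grouping. We have $(1+e)/3\le1+e'\le1+e$. Applying the upper bound in (a) to each testing example alone, with poisoning size $e'$, bounds the expected fraction of such examples by $A_\sigma(\rho')+o(1)$. ∎

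## D Proof of Theorem 5

**Part (a):** The sets $\{f:f(x)=1\}$, indexed by inputs $x$, have VC dimension at most $s=2^{v+1}-1$ (Assouad, 1983). In a class of VC dimension at most $s$, every subfamily that is $\varepsilon$-separated in $L^1(\nu)$ has size $O_s(\varepsilon^{-s})$ (Haussler, 1995). For $r\le1$, the input space therefore splits into $L=O_v(r^{-s})$ cells of diameter at most $r$.

Among the $n+1$ training and testing inputs, at most $L(4e+1)$ lie in cells that contain at most $4e+1$ of them. By exchangeability, $z$ has at most $4e$ neighbors within radius $r$ with probability at most $4L\eta$.

Given the inputs, each neighbor has a label different from $f(z)$ with probability at most $r$. By Markov's inequality, more than a quarter of them do so with probability at most $4r$.

Outside these two events, the vote gap exceeds $2e$, so the prediction survives every attack. The error is at most $4r+O_v(r^{-s}\eta)$. Take $r=\eta^{1/(s+1)}$.

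**Part (b):** Let $B=2^{v-1}$ and $q=\lceil16(2/\eta)^{4/B}\rceil$. The inputs are uniform on $\{1,\dots,q\}^B$. The task picks a uniform coordinate $l$ and a uniform value $a$, and it labels $x$ positive exactly when its $l$th coordinate is $a$.

Each input is positive under exactly $B$ tasks. A member of a shattered set of size $v+1$ would be positive under at least $2^v>B$ tasks. So the VC dimension is at most $v$.

Let $J$ index the training inputs that agree with $z$ in at least $B/4$ coordinates. Each training input does so with probability at most $2^Bq^{-B/4}\le\eta/2$. By Markov's inequality, $|J|\le e$ with probability at least $1/2$. Fix such inputs and the algorithm's randomness, and let the attacker set the labels in $J$ to $-1$.

If all weights are zero, the prediction is constant and its error is at least $1/q$. Otherwise, condition on $f(z)=1$. This event has probability $1/q$ and leaves $l$ uniform. Each training example is then positive with probability less than $1/4$. By Markov's inequality, the positive examples carry at least half of the weight with probability at most $1/2$. So the error for these inputs is at least $1/(2q)$.

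The overall error is therefore at least $1/(4q)$. Since $q\le17(2/\eta)^{4/B}$ and $4/B=2^{3-v}$, the claim follows. ∎
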